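# Rank-Dependent Bounds on the One-Step Progress of the Relaxed Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

The residual $\rho_t$ of the relaxed proximal point algorithm (PPA) for monotone variational inequalities is known to be nonincreasing, with $\rho_t^2=O(1/t)$. We study how much can change in one iteration when the proximal matrix has rank $n$, the relaxation factor is $\gamma$, and the initial distance to a solution is at most one. First, we prove the converse inequality $\rho_{t-1}\le C^n(\rho_t+1/(\gamma t))$. For $\gamma\in[1,2)$, terminating examples show that an exponential factor is necessary and that, without a bound on the rank, the last nonzero residual can have order $t^{-1/2}$. Second, for each $\gamma\in(0,2)$, the squared second difference of the iterates is $O(t^{-1-\exp(-Cn)})$, while for large $n$ and $t$ it can reach the order $t^{-1-\exp(-cn)}$. Here $C,c>0$ are absolute constants, and the examples depend on the horizon $t$.

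## 1. Introduction

Let $\Omega\subseteq\mathbb R^d$ be nonempty, closed, and convex, and let $F:\mathbb R^d\to\mathbb R^d$ be monotone. We consider the variational inequality (VI)
$$w^*\in\Omega,\qquad (w-w^*)^TF(w^*)\ge0,\quad\forall w\in\Omega,\tag{1}$$
and fix a solution $w^*$. The relaxed version [1] of the proximal point algorithm (PPA) [2, 3] reads
$$\widetilde w^k\in\Omega,\qquad (w-\widetilde w^k)^T\big[F(\widetilde w^k)+G(\widetilde w^k-w^k)\big]\ge0,\quad\forall w\in\Omega,\tag{2a}$$
$$w^{k+1}=w^k-\gamma(w^k-\widetilde w^k).\tag{2b}$$
Here $\gamma\in(0,2)$, the matrix $G\ne0$ is symmetric positive semidefinite, and the subproblems are assumed solvable. With $\|w\|_G^2=w^TGw$, we write
$$n=\operatorname{rank}G,\quad v^k=w^k-\widetilde w^k,\quad \rho_k=\|v^k\|_G,\quad D=\|w^0-w^*\|_G,\quad \kappa=\frac{2-\gamma}{\gamma}.\tag{3}$$
The alternating direction method of multipliers (ADMM) is an instance with $\gamma=1$ [4, 5]. Its matrix $G$ is singular, and $n$ equals the number of linear constraints.

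Li and You [5] obtained ergodic and nonergodic $O(1/t)$ rates for (2); see also [6] for ADMM. In particular, their Theorems 4, 8, and 9 give
$$\|w^t-w^*\|_G\le D,\qquad \rho_t\le\rho_{t-1},\qquad \rho_t^2\le\frac{D^2}{\gamma(2-\gamma)(t+1)}.\tag{4}$$
Gu and Yang found the exact nonergodic constant for $\gamma=1$ [7] and the exact ergodic constant [8]. Their worst cases have dimensions two and one, so a fixed bound $n\ge2$ on the rank improves neither order. Davis and Yin [9] showed that $\rho_t^2=o(1/t)$ on each fixed problem.

The argument in [5] proves more than it uses. Its relations (45) and (46) yield
$$\kappa\|v^{t-1}-v^t\|_G^2\le\rho_{t-1}^2-\rho_t^2,\tag{5}$$
where $\gamma(v^{t-1}-v^t)=w^{t+1}-2w^t+w^{t-1}$ is the error in predicting the next iterate by linear extrapolation. By (4), both sides of (5) are $O(1/t^2)$ on average over the second half of a run. If $F$ is affine and $\Omega=\mathbb R^d$, the left side is $O(1/t^2)$ at every step, because (4) can be applied again to the differences of the iterates. An averaged estimate of second differences, for Halpern's iteration, appears in the recent work [10]. At a single step of (2) on a general problem, however, we know of no worst-case bound of better order than the $O(1/t)$ inherited from (4).

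This paper determines how far these one-step statements can be improved. Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences, and a subscript $\gamma$ permits dependence on $\gamma$. Our first result (Theorem 9) is a converse to the monotonicity in (4):
$$\rho_{t-1}\le C^n\Big(\rho_t+\frac{D}{\gamma t}\Big).\tag{6}$$
Thus, in fixed rank, the residual just before termination is $O(1/t)$. For $\gamma\in[1,2)$, Theorem 11 shows that the constant must be exponential in $n$, and that the dimension-free order is exactly $t^{-1/2}$. Our second result (Theorem 13) is
$$\rho_{t-1}^2-\rho_t^2\le C_\gamma D^2\,t^{-1-\exp(-Cn)}.\tag{7}$$
Theorem 15 shows that, for every $\gamma$ and all large $n$, the gain in the exponent cannot exceed $\exp(-cn)$, even for the left side of (5).

Several ingredients have precedents. Record times of a distance function were used for nonexpansive maps by Karlsson [11]. Mean width controls the length of steepest descent curves in [12], and an angle argument excludes isometric embeddings of snowflakes in [13]. The pigeonhole step in Lemma 6 is the usual one for Bohr sets [14]. Our examples are helices in the sense of [15] with varying radii. Prescribing an orbit first and extending the operator afterwards goes back at least to [16]; see [17] for a recent construction of firmly nonexpansive orbits.

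## 2. Preliminaries

This section translates (2) into an inequality for sequences in $\mathbb R^n$ and records two facts about Gaussian averages. We write $|\cdot|$ for the Euclidean norm and identify $\mathbb C$ with $\mathbb R^2$.

As in [18], factor $G=P^TP$ with $P\in\mathbb R^{n\times d}$. Put $x_k=Pw^k$ and $u_k=x_{k+1}-x_k$, so that $|u_k|=\gamma\rho_k$.

**Lemma 1.** *For all $i,j\ge0$, one has*
$$|x_{i+1}-x_{j+1}|^2+\kappa|u_i-u_j|^2\le|x_i-x_j|^2.\tag{8}$$

*Proof.* Test (2a) for $k=i$ at $\widetilde w^j$ and for $k=j$ at $\widetilde w^i$. Addition and monotonicity give $(\widetilde w^i-\widetilde w^j)^TG(v^i-v^j)\ge0$, that is,
$$(w^i-w^j)^TG(v^i-v^j)\ge\|v^i-v^j\|_G^2.$$
Expanding $\|(w^i-w^j)-\gamma(v^i-v^j)\|_G^2$ now gives (8). □

In particular, advancing both indices does not increase $|x_i-x_j|$. By (4), all these distances are at most $2D$. The next lemma shows that (8) is the only restriction on a run.

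**Lemma 2.** *Let $x_0,\dots,x_{t+1}\in\mathbb R^n$ have norms at most $M>0$ and satisfy (8) for $0\le i,j\le t$. Then there is an instance of (1) and (2), with $\Omega=\mathbb R^{2n}$, $F$ Lipschitz and monotone, $G=\operatorname{diag}(I_n,0)$, and $D\le1$, such that*
$$Pv^k=-\frac{u_k}{8M},\qquad 0\le k\le t,\quad P=(I_n\ \ 0).\tag{9}$$

*Proof.* By scaling, assume $M=\gamma/8$. Put $T(x_k)=x_k+(2/\gamma)u_k$ for $k\le t$. Since $1+\kappa=2/\gamma$, inequality (8) is equivalent to $|T(x_i)-T(x_j)|\le|x_i-x_j|$. Also $|T(x_k)|\le3/4$.

By Kirszbraun's theorem [19], a nonexpansive map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends nonexpansively to $\mathbb R^n$. Extend $T$ and compose it with the projection onto the ball of radius $3/4$ about the origin. Brouwer's theorem gives a fixed point $x^*$ in this ball, so $|x_0-x^*|\le1$. Define
$$F(a,b)=\tfrac12\big(a+b-T(a+b),\ \ T(a+b)-a+b\big).\tag{10}$$
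If the argument changes by $(\alpha,\beta)$, twice the inner product of this change with the change in $F$ is at least
$$|\alpha|^2+|\beta|^2-|\alpha+\beta|\,|\alpha-\beta|\ge0.$$
Hence $F$ is monotone. It is Lipschitz, and $F(x^*,0)=0$.

If the first block of $w^k$ is $x$, then (2a) for $\widetilde w^k=(a,b)$ is equivalent to $a+b=x$ and $a-b=T(x)$. The first block of $w^{k+1}$ is therefore $x+\frac\gamma2(T(x)-x)$. The run from $w^0=(x_0,0)$ satisfies (9). □

Our examples will be indexed backward in time. For a sequence $(y_k)$, define
$$E(k,l)=|y_l-y_k|^2-|y_{l-1}-y_{k-1}|^2-\kappa\big|(y_l-y_{l-1})-(y_k-y_{k-1})\big|^2.\tag{11}$$
The points $x_i=y_{k_0+t-i}$ satisfy (8) for $i,j\le t$ exactly when $E(k,l)\ge0$ for $k_0\le k<l\le k_0+t$. The quantity $E$ is additive over orthogonal components.

Next, let $g$ be a standard Gaussian vector in $\mathbb R^n$. We recall Sudakov's inequality [20, Theorem 3.18].

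**Theorem 3.** *If the points of a nonempty finite set $A\subset\mathbb R^n$ have pairwise distances at least $\varepsilon$, then $\mathbb E\max_{a\in A}\langle g,a\rangle\ge c\,\varepsilon\sqrt{\ln\#A}$.*

For a finite set $A$ of unit vectors, put
$$\mu(A)=\mathbb E\max_{a\in A}\big(\max\{\langle g,a\rangle,0\}\big)^2,\qquad\mu(\emptyset)=0.\tag{12}$$
This quantity is monotone in $A$, and $\mu(A)\ge1/2$ when $A\neq\emptyset$.

**Lemma 4.** *Let $A_1,\dots,A_L\subset\mathbb R^n$ be finite sets of unit vectors, and let $K\ge1$. If $\langle a,b\rangle\le K2^{-|i-l|}$ for all $a\in A_i$ and $b\in A_l$, then $\sum_i\mu(A_i)\le3Kn$.*

*Proof.* Ignore the empty sets. Given $g$, choose $a_i\in A_i$ maximizing $\langle g,a_i\rangle$, and let $\xi_i=\max\{\langle g,a_i\rangle,0\}$. Then
$$|\xi|^2=\Big\langle g,\sum_i\xi_ia_i\Big\rangle\le|g|\Big(K\sum_{i,l}2^{-|i-l|}\xi_i\xi_l\Big)^{1/2}\le\sqrt{3K}\,|g|\,|\xi|.$$
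Thus $|\xi|^2\le3K|g|^2$, and we take expectations. □

## 3. The Geometry of Backward Displacements

This section proves the two geometric results behind our upper bounds. Let $N\ge1$. Call $y_0,\dots,y_N\in\mathbb R^n$ *separated* if $y_0=0$ and, with $r(k)=|y_k|$,
$$|y_k-y_h|\ge r(k-h),\qquad0\le h\le k\le N.\tag{13}$$
By Lemma 1, the backward displacements $y_k=x_{t-k}-x_t$ are separated.

Fix a separated sequence. For $\lambda,R>0$ and real $x\in[0,N]$, define
$$f_\lambda(x)=\min_{0\le j\le N}\{r(j)+\lambda|x-j|\},\qquad V_\lambda(R)=\operatorname{meas}\{x\in[0,N]:f_\lambda(x)\le R\}.\tag{14}$$
Since $f_\lambda$ is continuous and vanishes at zero, $V_\lambda(R)>0$. Call $k$ a *$\lambda$-record* if $r(j)\ge r(k)-\lambda(k-j)$ for all $j\le k$, and put
$$A_\lambda(R)=\{y_k/r(k):\ k\text{ is a }\lambda\text{-record},\ R/16<r(k)\le R\}.\tag{15}$$

**Lemma 5.** *If $k$ is a $\lambda$-record and $r(k),r(h)>0$, then*
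$$\frac{\langle y_k,y_h\rangle}{r(k)r(h)}\le\frac{r(h)}{2r(k)}+\frac{\lambda h}{r(h)}.\tag{16}$$

*Proof.* We have $|y_k-y_h|\ge r(k)-\lambda h$. For $h\le k$ this follows from (13) and the record property, and for $h>k$ it follows from $r(k)\le\lambda k$. Whatever the sign of $r(k)-\lambda h$, we obtain $|y_k-y_h|^2\ge r(k)^2-2\lambda hr(k)$. Expanding the left side gives (16). □

**Lemma 6.** *There is an absolute constant $C_1$ such that, for all $\lambda,R>0$,*
$$\log_2\frac{V_\lambda(R)}{V_\lambda(R/2)}\le\frac32+C_1\,\mu(A_\lambda(R)).\tag{17}$$

*Proof.* For each $x$ with $f_\lambda(x)\le R$, choose a minimizer $j(x)$ in (14). By the triangle inequality, $j(x)$ is a $\lambda$-record. Moreover, $r(j(x))\le R$ and $|x-j(x)|\le R/\lambda$.

Suppose first that $A_\lambda(R)$ is empty. Then every $j(x)$ lies in $Z=\{j:r(j)\le R/16\}$. Let $m(s)$ be the measure of the $s$-neighborhood of $Z$ in $[0,N]$. It is a sum of functions of the forms $\min\{2s,\ell\}$ and $\min\{s,\ell\}$, so $m(s)/s$ is nonincreasing. Therefore
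$$V_\lambda(R)\le m(R/\lambda)\le\tfrac{16}7\,m\big(7R/(16\lambda)\big)\le\tfrac{16}7V_\lambda(R/2),$$
which proves (17) in this case.

Otherwise, let $A'$ be a maximal subset of $A_\lambda(R)$ with pairwise distances at least $1/16$. The points $y_{j(x)}$ are covered by the balls of radius $R/8$ centered at $0$ and at the points $iRa/16$, where $2\le i\le16$ and $a\in A'$. Divide $[-R/\lambda,R/\lambda]$ into eight equal intervals. Classify $x$ by a ball containing $y_{j(x)}$ and an interval containing $x-j(x)$. There are at most $128\,\#A'$ classes.

Let $x\ge x'$ lie in one class, and put $j=|j(x)-j(x')|$. Then $r(j)\le R/4$ by (13), and $|x-x'-j|\le R/(4\lambda)$. Hence $f_\lambda(x-x')\le R/2$. By continuity, subtracting the infimum of a class maps that class into $\{f_\lambda\le R/2\}$. It follows that
$$V_\lambda(R)\le128\,\#A'\cdot V_\lambda(R/2).$$
Theorem 3 and Jensen's inequality give $\ln\#A'\le C\mu(A_\lambda(R))$. Since $\mu(A_\lambda(R))\ge1/2$, we obtain (17). □

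We first apply these lemmas when $r$ is almost nondecreasing.

**Theorem 7.** *Let $y_0,\dots,y_N\in\mathbb R^n$ be separated, and suppose that $r(h)\le2r(k)$ whenever $h\le k$. Then $r(1)\le C^nr(N)/N$.*

*Proof.* We may assume $r(1)=1$, so that $r(h)\ge1/2$ for $h\ge1$. Define the positive nonincreasing function
$$\sigma(R)=\min\big(\{1\}\cup\{r(h)/h:\ 1\le h\le N,\ r(h)\le R\}\big).$$
Set $R_0=1/4$ and $\sigma_0=\sigma(R_0)=1$. Let $R_i$ be the least integral power of two with $\sigma(R_i)\le\sigma_{i-1}/2$, and put $\sigma_i=\sigma(R_i)$. The construction stops at some index $L\ge0$. We have $R_i\ge2R_{i-1}$ and $r(N)/N>\sigma_L/2$.

Fix $i\in\{1,\dots,L\}$, and write $R=R_i\ge1/2$ and $\lambda=\sigma_{i-1}\le1$. Since $\sigma(R/2)>\lambda/2$, every $j$ with $r(j)\le R/2$ satisfies $j\le R/\lambda$. Hence $V_\lambda(R/2)\le2R/\lambda$.

Let $k$ attain the minimum defining $\sigma(R)$. Then $R/2<r(k)\le R$ and $k\ge R/(2\sigma_i)$. The hypothesis gives $f_\lambda\le2R+\lambda/2\le4R$ on $[0,k]$, so $V_\lambda(4R)\ge R/(2\sigma_i)$.

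The index $k$ is also a $\lambda$-record. Indeed, for $j<k$, either $r(j)>R\ge r(k)$ or $r(j)\ge\sigma_ij=r(k)-\sigma_i(k-j)$. Thus
$$A_i:=A_\lambda(R)\cup A_\lambda(2R)\cup A_\lambda(4R)$$
is nonempty. Three applications of Lemma 6 give
$$\log_2\frac{\sigma_{i-1}}{\sigma_i}\le2+\frac92+3C_1\mu(A_i)\le(13+3C_1)\mu(A_i).\tag{18}$$

Now let $h$ and $k$ be indices defining members of $A_i$ and $A_l$, respectively, where $l\ge i+3$. Since $r(h)\le4R_i\le R_{i+2}$, we have $r(h)/h\ge\sigma_{i+2}$. Lemma 5 bounds the inner product of these members by
$$32R_i/R_l+\sigma_{l-1}/\sigma_{i+2}\le40\cdot2^{-(l-i)}.$$
The final bound is trivial for $0\le l-i\le2$. Lemma 4 gives $\sum_i\mu(A_i)\le120n$. Summing (18), we conclude that $\log_2(1/\sigma_L)\le Cn$. □

Without monotonicity, we can still find a return that is much closer than the square-root scale.

**Theorem 8.** *Let $y_0,\dots,y_N\in\mathbb R^n$ be separated, and let $\varepsilon>0$. If*
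$$\varepsilon h/N\le r(h)^2\le1/4,\qquad1\le h\le N,\tag{19}$$
*then $\varepsilon\le3N^{-\exp(-Cn)}$.*

*Proof.* Put $b=\log_2(1/\varepsilon)\ge2$. For an integer $0\le p\le\log_2N$, let $\lambda_p=\varepsilon2^p/N\le1$. By (19),
$$V_{\lambda_p}(1)=N,\qquad V_{\lambda_p}(2^{-p})\le N4^{-p}/\varepsilon+2^{-p}/\lambda_p=2N4^{-p}/\varepsilon.$$
If $p\ge4(b+1)$, summing (17) gives
$$C_1\sum_{j=0}^{p-1}\mu\big(A_{\lambda_p}(2^{-j})\big)\ge2p-b-1-\tfrac32p\ge p/4.$$
Since $\sum_{j<p}\sqrt{p/(j+1)}\le2p$ and $\sqrt x\ge\ln(1+x)$, some $j\in\{0,\dots,p-1\}$ satisfies
$$8C_1\,\mu\big(A_{\lambda_p}(2^{-j})\big)\ge\sqrt{\frac p{j+1}}\ge\ln\frac{p+1}{j+1}.\tag{20}$$

Start from $p_0=\lfloor\log_2N\rfloor$, and repeatedly replace $p$ by such a $j$. This produces $p_0>\dots>p_L$ with $L\ge0$ and $p_L<4(b+1)$. Put $A_i=A_{\lambda_{p_{i-1}}}(2^{-p_i})$ for $1\le i\le L$.

An index $h$ defining a member of $A_i$ satisfies $h/r(h)\le N2^{-p_i}/\varepsilon$. For $l>i$, Lemma 5 therefore bounds the inner products between $A_i$ and $A_l$ by
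$$8\cdot2^{p_l-p_i}+2^{p_{l-1}-p_i}\le10\cdot2^{-(l-i)}.$$
Lemma 4 and (20) yield $\ln\frac{p_0+1}{p_L+1}\le240C_1n$. Hence $4b+5\ge e^{-240C_1n}\log_2N$, which implies the assertion. □

## 4. Worst-Case Residual before Termination

We now prove (6), together with a version for several steps, and then show its sharpness.

**Theorem 9.** *For every run of (2) and every $t\ge1$, inequality (6) holds. Moreover, for integers $1\le j\le t/2$,*
$$\rho_{t-j}\le\rho_t+C^n\sqrt{j/\kappa}\,\Big(\rho_t+\frac D{\gamma t}\Big).\tag{21}$$

*Proof.* Let $y_k=x_{t-k}-x_t$, $r(k)=|y_k|$, and $W=|u_t|$. By Lemma 1,
$$r(k-1)\le|x_{t-k+1}-x_{t+1}|+W\le r(k)+W,$$
so $r(k)+Wk$ is nondecreasing.

Fix $1\le j\le t$, and let $N=\lfloor t/j\rfloor\ge t/(2j)$. The points $(y_{jk},Wjk)\in\mathbb R^{n+1}$, $0\le k\le N$, are separated. Their norms lie between $(r(jk)+Wjk)/\sqrt2$ and $r(jk)+Wjk$. Theorem 7 applies and gives
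$$r(j)\le C^n\,\frac{r(t)+Wt}{N}\le2C^nj\Big(W+\frac{2D}t\Big).\tag{22}$$
The case $j=1$ proves (6).

For (21), sum (8) over the pairs $(t-2j+i,\,t+i)$ with $0\le i<j$. Each difference $u_{t-2j+i}-u_{t+i}$ has norm at least $|u_{t-j}|-|u_t|\ge0$. Hence
$$\kappa j\,(|u_{t-j}|-|u_t|)^2\le r(2j)^2,$$
and we apply (22) with $2j$ in place of $j$. □

If $\rho_t=0$, then $Gv^t=0$, so $\widetilde w^t$ solves (1) and the method terminates. For $\gamma<1$, this cannot happen after a nonzero residual: the proof of Lemma 1 gives $\|v^t-v^{t-1}\|_G\le\gamma\rho_{t-1}$, whence $\rho_t\ge(1-\gamma)\rho_{t-1}$. In that range the content of Theorem 9 lies in (21). For $\gamma\ge1$, the next lemma produces terminating runs.

**Lemma 10.** *Let $\gamma\in[1,2)$, $t\ge1$, and $\theta=t^{-1/2}$. Let $\nu$ be a nonzero finite positive measure on $[0,\theta]$ such that*
$$\sum_{j=1}^k\int\cos(j\omega)\,d\nu(\omega)\ge0,\qquad\forall k\ge1.\tag{23}$$
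*Then there is an instance as in Lemma 2 with $\rho_t=0$ and*
$$\rho_{t-1}^2\ge c\,\nu([0,\theta])\Big/\int\min\{t,1/\omega\}^2\,d\nu(\omega).\tag{24}$$
*Its rank is at most $t$. If $\nu$ is supported on zero and $m$ other points, its rank is at most $2m+1$.*

*Proof.* Let $\beta=1/\cos\theta$ and $\zeta=\beta e^{\mathrm i\omega}$. Regard $L^2(\nu;\mathbb C)$ as a real Hilbert space, and define
$$y_{-1}=y_0=0,\qquad y_k=1+\zeta+\dots+\zeta^{k-1},\quad1\le k\le t.$$
The real span of these points obeys the stated dimension bounds.

For $1\le k<l$, we have $y_l-y_k=\zeta(y_{l-1}-y_{k-1})$. Since $\kappa\le1$,
$$|\zeta|^2-1-\kappa|\zeta-1|^2\ge2(\operatorname{Re}\zeta-1)\ge0,$$
so $E(k,l)\ge0$. For $k=0$, summation by parts and (23) give
$$E(0,l)\ge2\langle y_l-y_{l-1},y_{l-1}\rangle=2\beta^{2l-2}\sum_{j=1}^{l-1}\beta^{-j}\int\cos(j\omega)\,d\nu\ge0.$$

Finally, $\beta^t\le(1-\frac1{2t})^{-t}\le2$ and $|\zeta-1|\ge\omega/2$. Thus $|y_k(\omega)|\le6\min\{t,1/\omega\}$. Since $y_1-y_0=1$ and $y_0-y_{-1}=0$, Lemma 2 gives the conclusion. □

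**Theorem 11.** *Let $\gamma\in[1,2)$. In each of the following cases there is an unconstrained Lipschitz monotone instance with $D\le1$, $\rho_t=0$, and the stated properties.*

*(a) For $n\ge1$ and $t\ge2^n$, one can have $\operatorname{rank}G\le n$ and $\rho_{t-1}\ge c\,(16/15)^{n/4}/t$.*

*(b) For $t\ge1$, one can have $\operatorname{rank}G\le t$ and $\rho_{t-1}\ge c/\sqrt t$.*

*Proof.* (a) Let $m=\lfloor(n-1)/2\rfloor$ and $q=15/16$. Put $\omega_i=2^{-i}\theta$ for $1\le i\le m$ and $\omega_i=0$ for $i>m$, and take $\nu=\sum_{i\ge1}q^i\delta_{\omega_i}$.

Given $k$, let $p\ge1$ be the least integer with $2^{-p}\theta k\le1$. Since $\cos1\ge1/2$, the indices $i\ge p$ contribute at least $8kq^p$ to (23). For $i<p$,
$$\sum_{j=1}^k\cos(j\omega_i)\ge-\pi2^i/\theta\ge-2\pi k\,2^{i-p}.$$
These indices contribute at least $-2\pi kq^p\sum_{s\ge1}(8/15)^s=-\frac{16\pi}7kq^p$. As $16\pi/7<8$, condition (23) holds.

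The mass of $\nu$ is $15$. Since $t\ge4^m$, the integral in (24) is at most
$$15q^mt^2+2t(4q)^m\le17q^mt^2.$$
This proves (a).

(b) On $(0,\theta]$, take
$$d\nu=2\sin(\omega/2)\,b(\omega)\,d\omega,\qquad b(\omega)=\frac\omega\theta\Big(1-\frac\omega\theta\Big)^2+\frac{\theta^2}\omega.$$
The sum in (23) equals $\Phi(k+\frac12)-\Phi(\frac12)$, where $\Phi(x)=\int_0^\theta b(\omega)\sin(x\omega)\,d\omega$. The function $\Phi$ increases on $0\le\theta x\le\pi/2$. With $z=\theta x$, integration by parts gives
$$\Phi(x)=\frac{2\theta}{z^4}\big[z(2+\cos z)-3\sin z\big]+\theta^2\int_0^z\frac{\sin s}s\,ds.$$
The bracket is nonnegative, because $z-3\sin z/(2+\cos z)$ vanishes at zero and has derivative $(1-\cos z)^2/(2+\cos z)^2$. The sine integral exceeds $1$ for $z\ge\pi/2$. For such $z$, therefore,
$$\Phi(x)\ge\theta^2\ge\tfrac12(\theta^2/30+\theta^3)=\tfrac12\int_0^\theta\omega b(\omega)\,d\omega\ge\Phi(\tfrac12).$$
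This proves (23). The mass of $\nu$ is at least $\theta^2/60$, and the integral in (24) is at most $1+2\theta^2t=3$. □

Consequently, for $\gamma\in[1,2)$, $D\le1$, rank at most $n$, and $t\ge2^n$, the largest residual that can precede termination at step $t$ lies between $ce^{cn}/t$ and $C^n/t$. With no bound on the rank, a run can have a residual of the worst-case order in (4) and then find an exact solution in one step.

## 5. Nonergodic Worst-Case Rate of the Second Differences

This section proves (7). We first show that a sudden decrease of the residual prevents earlier iterates from being close to the current one. Write $s_k=|u_k|^2$.

**Lemma 12.** *Suppose that $\Delta:=s_{t-1}-s_t>0$. Then, for $1\le h\le t$,*
$$|x_{t-h}-x_t|^2\ge\frac{\min\{\kappa,1\}}{256}\,\frac{h\Delta^3}{s_{t-h}^2}.\tag{25}$$

*Proof.* Put $s=s_{t-h}$ and $r=|x_{t-h}-x_t|$, and let $1\le m\le h$ be an integer. The indices $t-h,\dots,t-1$ contain at least $h/(2m)$ disjoint blocks of $m$ consecutive indices. One block, say $\{i,\dots,i+m-1\}$, satisfies $s_i-s_{i+m-1}\le2ms/h$. By (5) and the Cauchy–Schwarz inequality, any $a,b$ in this block satisfy
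$$|u_a-u_b|^2\le\frac{2m(m-1)s}{\kappa h}.$$
The mean $\bar u$ of the steps in the block thus obeys
$$|\bar u|^2=\frac1m\sum_a|u_a|^2-\frac1{2m^2}\sum_{a,b}|u_a-u_b|^2\ge s_{t-1}-\frac{m(m-1)s}{\kappa h}.$$
On the other hand, Lemma 1 gives
$$m|\bar u|\le|x_{t-h+m}-x_{t-h}|\le|x_{t+m}-x_t|+2r\le m\sqrt{s_t}+2r.$$
Since $|\bar u|+\sqrt{s_t}\le2\sqrt s$, the two estimates imply
$$\Delta\le\frac{m(m-1)s}{\kappa h}+\frac{4r\sqrt s}m.$$

Take $m=\lceil z\rceil$, where $z=\frac12(\min\{\kappa,1\}h\Delta/s)^{1/2}\le h$. Then $m(m-1)\le2z^2$, so the first term is at most $\Delta/2$. Hence $r\ge z\Delta/(8\sqrt s)$, which is (25). □

**Theorem 13.** *For every run of (2) and every $t\ge1$, one has*
$$\kappa\|v^{t-1}-v^t\|_G^2\le\rho_{t-1}^2-\rho_t^2\le C_\gamma D^2\,t^{-1-\exp(-Cn)}.$$

*Proof.* By (4) and (5), we may assume $t\ge2$, $D>0$, and $\Delta>0$. Let $N=\lfloor t/2\rfloor\ge t/3$. The points $y_h=(x_{t-h}-x_t)/(4D)$, $0\le h\le N$, are separated and have norms at most $1/2$.

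By (4), $s_{t-h}\le2D^2/(\kappa t)$. Lemma 12 therefore gives (19) with $\varepsilon=c_\gamma(t\Delta/D^2)^3$. Apply Theorem 8, take cube roots, and use $\Delta=\gamma^2(\rho_{t-1}^2-\rho_t^2)$. □

The constant $C_\gamma$ does not depend on $n$. Thus, for fixed $\gamma$, a family of runs whose squared residual falls by a fixed multiple of $D^2/t$ at step $t$ must have rank at least of order $\log\log t$.

## 6. A Lower Bound for the Second Differences

This section shows that the exponentially small gain in Theorem 13 is of the correct form. We let one coordinate jump at the last step, which violates (8). We then repair the violation with rotations whose radii vary in time. Their periods are spaced so widely that a loss of $t^{-O(1/Q)}$ requires only $O(\log Q)$ planes.

Fix integers $Q\ge17$ and $B\ge2$. Set $N=B^{2Q}$, $k_0=B^8$, and
$$\varphi(x)=\big(x^{-5/8}+N^{-1/8}x^{-3/8}\big)^{-1},\qquad\psi(x)=\varphi(x)/x,\qquad x>0.$$
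Direct calculation gives
$$\tfrac38\psi\le\varphi'\le\tfrac58\psi,\qquad|\varphi''|\le\frac{4\psi}x,\qquad\frac12\le\frac{\varphi(x)}{\sqrt x\,\min\{x,N/x\}^{1/8}}\le1.\tag{26}$$
In particular, $\varphi$ increases and $-\psi'\ge3\psi/(8x)$. On $[1,N]$ we have $1/(2\sqrt x)\le\psi(x)\le1$ and $\varphi(x)\le\sqrt N$.

For integers $k_0\le k<l\le N$, write
$$h=l-k,\qquad X=\psi(k)\varphi(l)\frac{h^2}{l^2},\qquad S(L)=|1-e^{\mathrm ih/L}|^2.$$
We will use the elementary bounds
$$S(L)\le(L'/L)^2S(L')\ \text{ if }L\text{ divides }L',\qquad S(L)\ge\frac{h^2}{2L^2}\ \text{ if }h\le L.\tag{27}$$

**Lemma 14.** *Let $a:[1,N]\to\mathbb R$ be twice continuously differentiable, with $|a'|\le C\psi$ and $|a''|\le C\psi/x$. Let $L\ge1$, and suppose that either*

*(i) $L^2\ge N$, or*

*(ii) $|a|\le3L$ and $a(x)=0$ for $x\ge2L^2$.*

*Put $\dot a_j=a(j)-a(j-1)$. Then the sequence $y_j=a(j)e^{\mathrm ij/L}$ satisfies*
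$$E(k,l)\ge\Gamma S(L)-C_\gamma X,\qquad\Gamma=\dot a_ka(l)+a(k-1)\dot a_l-4\kappa\Big(\dot a_l^2+\frac{a(l)^2}{L^2}\Big).\tag{28}$$

*Proof.* Let $\alpha=a(l)-a(k)$ and $\delta=\dot a_l-\dot a_k$. We have
$$|y_l-y_k|^2=\alpha^2+a(k)a(l)S(L).$$
Also $y_j-y_{j-1}=e^{\mathrm i(j-1)/L}\xi_j$, where $\xi_j=\dot a_j+a(j)(e^{\mathrm i/L}-1)$. The last norm in (11) is thus at most $|\xi_l-\xi_k|+|\xi_l|\sqrt{S(L)}$. It follows that
$$E(k,l)\ge\Gamma S(L)-2|\alpha\delta|-(1+4\kappa)\delta^2-4\kappa\alpha^2/L^2.$$

By (26) and the derivative bounds,
$$|\alpha|\le C(\varphi(l)-\varphi(k))\le C\varphi(l)h/l,\qquad|\delta|\le C(\psi(k)-\psi(l))\le C\psi(k)h/l.$$
As $\psi(k)\le\varphi(l)$, both $|\alpha\delta|$ and $\delta^2$ are at most $CX$.

It remains to prove $|\alpha|/L^2\le C\psi(k)h/l$. If $l\le4L^2$, this follows from $\varphi(l)/L^2\le4\psi(l)\le4\psi(k)$. If $l>4L^2$, then (ii) holds. In that case, either $k\ge2L^2$ and $\alpha=0$, or $k<2L^2$, $h\ge l/2$, and $|\alpha|/L^2\le3/L\le C\psi(k)$. □

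**Theorem 15.** *There are absolute constants $c>0$ and $n_0$ with the following property. For every $\gamma\in(0,2)$, $n\ge n_0$, and $t\ge t_0(n,\gamma)$, there is an unconstrained Lipschitz monotone instance with $\operatorname{rank}G\le n$, $D\le1$, and*
$$\|v^{t-1}-v^t\|_G^2\ge c\,t^{-1-\exp(-cn)}.\tag{29}$$

*Proof.* We construct $(y_k)$, for $k_0-1\le k\le N$, as an orthogonal sum of four kinds of components. The integer $B$ is taken sufficiently large in terms of $Q$ and $\gamma$.

*Step 1: the jump.* One scalar component equals $B^{-8}$ at $k_0-1$ and zero elsewhere. Its contribution to $E(k,l)$ is $-(1+\kappa)B^{-16}$ if $k=k_0$, and zero otherwise. For $k=k_0$, we have $\psi(k)\varphi(l)\ge1/4$ and $h/l\ge1/(2k_0)$, so $X\ge B^{-16}/16$. The contribution is therefore always at least $-C_\gamma X$.

*Step 2: the fast planes.* Define
$$p_1=8,\qquad p_{j+1}=p_j+\big\lfloor\tfrac14\min\{p_j,Q-p_j\}\big\rfloor.$$
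While $Q-p_j\ge4$, the increment is at least $\frac18\min\{p_j,Q-p_j\}$, and $Q-p_{j+1}\ge3$. Hence $p_J=Q-3$ is reached with $J=O(\log Q)$. Put $L_j=B^{p_j}$ and $L_0=L_1$. By (26),
$$L_j\le2\varphi(L_{j-1}^2)\quad(j\ge1),\qquad L_j\le L_{j-1}^{5/4}\le L_{j-1}^{11/8}/B\quad(j\ge2).\tag{30}$$

Let $\eta(s)=s/(1+s)$. Fix a smooth nonincreasing function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $1\le j\le J$, consider the sequence $a_j(k)e^{\mathrm ik/L_j}$, where
$$a_j(x)=L_j\Big[1+\eta\Big(\frac x{L_{j-1}^2}\Big)+\eta\Big(\frac{\varphi(x)}{L_j}\Big)\Big]\chi\Big(\frac x{L_j^2}\Big).$$

Condition (ii) of Lemma 14 holds. We check the derivative bounds term by term.

- With $\tau=L_{j-1}^2$, the derivative of $L_j\eta(x/\tau)$ is $L_j\tau/(\tau+x)^2\le2\psi(\tau+x)\le2\psi(x)$, by (30). Its second derivative has modulus at most $4\psi(x)/x$.
- For $L_j\eta(\varphi/L_j)$, the bounds follow from (26), $0\le\eta'\le1$, and $|\eta''(s)|\le1/s$.
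- Derivatives of the cutoff occur only on $[L_j^2,2L_j^2]$, where $1/L_j\le C\psi(x)$ and $1/L_j^2\le2/x$.

Let $\Gamma_j$ be the coefficient in (28). Let $I_j$ be the indicator of $l\le2L_j^2$ for $j\ge1$, and set $I_0=0$. We claim that, for some $C_2=C_2(\gamma)\ge1$,
$$\Gamma_j\ge\frac{L_j^2}{9L_{j-1}^2}I_{j-1}+\frac3{32}L_j\psi(k)\mathbf 1_{\{l\le L_j\}}-C_2I_j.\tag{31}$$
If $l>2L_j^2$, then $a_j(l)=a_j(l-1)=0$ and both sides vanish. In all cases we have $0\le a_j\le3L_j$ and $-C/L_j\le a_j'\le C$. These bounds give $\Gamma_j\ge-C_\gamma$, which settles the range $L_j^2<l\le2L_j^2$.

If $l\le L_j^2$, then $a_j$ is increasing and at least $L_j$ on $[1,l]$, so
$$\Gamma_j\ge L_j\big(a_j(k)-a_j(k-1)\big)-C_\gamma.$$
When $I_{j-1}=1$, the first $\eta$-term contributes at least $L_j/(9L_{j-1}^2)$ to this increment. When $l\le L_j$, the second contributes at least $\frac14\cdot\frac38\psi(k)$. This proves (31).

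Multiply the $j$th plane by $K^{j/2}$, where $K=9C_2$. By (27), the first term of (31) for plane $j$ now compensates for the last term for plane $j-1$. Since $l>k_0=L_1$, if $l\le L_J$ there is a $j\ge2$ with $L_{j-1}<l\le L_j$. For this $j$, (26) and (30) give $1/L_j\ge B\varphi(l)/l^2$. Thus the total contribution of the fast planes is at least
$$\tfrac3{64}BX\,\mathbf 1_{\{l\le L_J\}}-C_2K^JS(L_J)-C_\gamma JK^JX.\tag{32}$$

*Step 3: one spiral.* Take the component $B^{Q+5}\zeta^k$, where $\zeta=(1+1/N)e^{\mathrm i/B^{Q+1}}$. For large $B$, we have $|\zeta|^2-1-\kappa|\zeta-1|^2\ge1/N$. By (27), its contribution is at least
$$B^{10}S(B^{Q+1})\ge B^2S(L_J).$$
For large $B$, this compensates for the middle term in (32).

*Step 4: the slow planes.* Let $q_1=Q-2$ and $q_{i+1}=\lfloor7q_i/8\rfloor$, stopping at zero. There are $O(\log Q)$ terms. Put $M_i=N/B^{q_i}$ and $b=B^{Q+3}$, and take the components
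$$(b+\varphi(k))\,e^{\mathrm ik/M_i}.$$
Lemma 14 applies under condition (i). Since $b^2/M_i^2\le B^2$ and $b\psi(k)\ge B^3/2$, the coefficient in (28) satisfies, for large $B$,
$$\Gamma\ge\tfrac38b\psi(k)-C_\gamma B^2\ge\tfrac14b\psi(k).$$

Suppose that $l>L_J$, and let $i$ be the first index with $l\le M_i$. It exists because the last $M_i$ equals $N$. We claim that $b/M_i^2\ge B\varphi(l)/l^2$. For $i=1$, the assumption $Q\ge17$ gives
$$\varphi(l)/l^2\le B^{-11(Q-3)/8}\le B^{-Q-2}=b/(BM_1^2).$$
For $i>1$, we use $q_i\ge\frac78q_{i-1}-1$ to obtain
$$\varphi(l)/l^2\le N^{1/8}M_{i-1}^{-13/8}=N^{-3/2}B^{13q_{i-1}/8}\le N^{-3/2}B^{2+2q_i}=b/(BM_i^2).$$
By (27), the slow planes therefore contribute at least
$$\tfrac18BX\,\mathbf 1_{\{l>L_J\}}-C_\gamma(\log Q)X.\tag{33}$$

*Step 5: conclusion.* Adding all contributions yields
$$E(k,l)\ge\big(\tfrac3{64}B-C(Q,\gamma)\big)X\ge0$$
for large $B$ and all $k_0\le k<l\le N$. The sequence lies in dimension at most $C\log Q$. For large $B$ the spiral dominates its norm, so $|y_k|\le3B^{Q+5}$.

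Given a large $t$, choose the least integer $B$ with $B^{2Q}\ge2t$. Then $k_0+t\le N\le4t$. Apply Lemma 2 to $x_i=y_{k_0+t-i}$ with $M=3B^{Q+5}$. The scalar component gives $|u_{t-1}-u_t|\ge B^{-8}$, and hence
$$\|v^{t-1}-v^t\|_G^2\ge\frac{B^{-2Q-26}}{576}\ge c\,t^{-1-13/Q}.$$
For $n\ge n_0$, take $Q=\lfloor e^{n/C}\rfloor$. This proves (29). □

Theorems 13 and 15 extend to the differences of the iterates of any fixed order at least two, with constants depending on that order and on $\gamma$. The upper bound follows from the triangle inequality, and the lower bound follows from the same scalar component.

## 7. Concluding Remarks

A fixed bound on the rank of $G$ leaves the order of the nonergodic rate in [5] unchanged, but it restricts what one iteration can do. For $\gamma\in[1,2)$, the worst residual before termination has order $1/t$ in every fixed rank, with a constant exponential in the rank, and order $t^{-1/2}$ in unrestricted rank. For every $\gamma\in(0,2)$, the optimal exponent for either side of (5) is $1+\exp(-\Theta(n))$ as $n\to\infty$. In particular, the averaged $O(1/t^2)$ estimate has no general nonergodic counterpart.

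The upper bounds apply to ADMM, with $n$ equal to the number of linear constraints. The examples are monotone VIs with singular $G$, and we do not claim that they arise from ADMM. We have not determined the best bases of the exponentials.
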